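\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Two determinantal samples suffice:\\ near-best approximation via mixed discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection determinantal point processes (DPPs) are a standard way of choosing which labels to query in a regression problem and which columns to keep in a low-rank approximation. For an $n$-dimensional model, one sample has $n$ points, and its expected squared error can be $n+1$ times the best possible. Pooling a few independent samples works much better in practice, but the available constant-factor guarantees need order $n\log n$ points. We prove that two independent samples suffice. On every measure space and for every $n$, there is a linear reconstruction from these $2n$ points whose expected squared error is at most $27$ times the best approximation error, for every square-integrable target. The number two is optimal in a strong sense: an independent supplement to the first sample may need $n-O(1)$ distinct points before any estimator achieves a constant factor.

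It follows that two runs of adaptive randomized pivoting give a constant-factor column subset selection, that $r\ge3$ samples give an unbiased estimator with factor $1+27/(r-2)$, and that the reweighted union of two random spanning trees of any network increases effective resistances by only a constant factor on average. The proof uses no matrix concentration. It rests on a new dimension-free inequality for mixed discriminants, which we derive from Alexandrov's inequality and a randomized Gram--Schmidt potential.
\end{abstract}

\tableofcontents

\section{Introduction}

In many learning problems the features are known in advance and the labels are expensive. Each label may require an experiment, a human annotation or a run of a simulator. Low-rank approximation has the same shape: one may know a good subspace for the rows of a matrix and wish to keep only a few of its columns. In both cases the query points must be selected without seeing the part of the target that the model fails to explain.

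Concretely, let $(\X,\mu)$ be a $\sigma$-finite measure space, and let $H\subset L^2(\mu)$ be spanned by real orthonormal functions $\phi_1,\dots,\phi_n$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, $\Pi$ for the orthogonal projection onto $H$, and $e(f):=\|f-\Pi f\|$. We want random points, chosen independently of $f$, and a reconstruction $\widehat f$ from the values of $f$ at these points, such that
\begin{equation}\label{eq:goal}
 \E\|f-\widehat f\|^2\le C\,e(f)^2\qquad\text{for every } f\in L^2(\mu).
\end{equation}
A method is called \emph{quasi-optimal} if $C$ does not depend on $n$, $H$ or $\mu$. At least $n$ points are needed. Independent points are wasteful, because by the coupon collector effect order $n\log n$ of them may be required just to determine an element of $H$.

Determinantal sampling avoids this effect, since each sample determines every element of $H$. One sample is not quasi-optimal, however. This paper answers the resulting question: \emph{does a bounded number of independent determinantal samples give a quasi-optimal method, and if so, how many are needed?}

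\subsection{Volume-based designs: background and known guarantees}

\paragraph{Projection DPPs.}
Set $v(x):=(\phi_1(x),\dots,\phi_n(x))^\top$ and $K(x,y):=v(x)^\top v(y)$. The projection DPP of $H$ is the law of an $n$-tuple with density
\begin{equation}\label{eq:dpp}
 \frac1{n!}\det\big(v(x_1),\dots,v(x_n)\big)^2
\end{equation}
with respect to $\mu^{\otimes n}$; see \cite{HKPV,Lyons}. We call one such tuple a \emph{sample}. The same law appears as volume sampling in regression \cite{DW} and as adaptive randomized pivoting in numerical linear algebra \cite{CK,Epperly}. On the edge set of a network it is the weighted random spanning tree.

\paragraph{One sample.}
Interpolation in $H$ at one sample satisfies \eqref{eq:goal} with $C=n+1$. This goes back to Ermakov and Zolotukhin \cite{EZ}. Versions for regression and for column subset selection were proved in \cite{DW} and \cite{BBC,CK}. The factor $n+1$ cannot be improved.

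\paragraph{Oversampling.}
Two ways of adding points have been studied. Derezi\'nski, Warmuth and Hsu \cite{DWH18,DWH22} add independent points drawn from the leverage score distribution $K(x,x)\dd\mu(x)/n$. Their \emph{leveraged volume sampling} gives an unbiased estimator with $C=1+\varepsilon$ from $O(n\log n+n/\varepsilon)$ points. Nouy and Michel \cite{NM} instead pool independent copies of the DPP. Their guarantees also use order $n\log n$ points, that is, order $\log n$ samples. Their experiments indicate that far fewer are enough. See \cite[Section 10.6.3]{EKN} and \cite{KU} for recent surveys, and \cite{GX} for an incremental variant based on conditional DPPs.

The logarithm comes from requiring the empirical Gram matrix to be well conditioned in every direction. That requirement really does need order $\log n$ samples, already for random spanning trees \cite{KS}. A bounded number of samples therefore calls for a different argument.

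\paragraph{Other designs.}
Quasi-optimality with $O(n)$ points is known for designs built by the barrier method of \cite{BSS}; see Chen and Price \cite{CP} and Chkifa and Dolbeault \cite{CD}. These designs draw each point from a distribution determined by a shifted inverse of the current Gram matrix. For column subset selection, Guruswami and Sinop \cite{GS} obtain the optimal trade-off by volume sampling from the whole matrix, a distribution that depends on the residual as well as on $H$. We do not improve the constants of these methods. Our subject is the projection DPP itself, which has no parameters, has fast exact samplers, and depends only on $H$ and $\mu$.

\subsection{Our contributions: functions, matrices, and networks}

\paragraph{Two samples are enough.}
Theorem \ref{thm:main} proves \eqref{eq:goal} with $C=27$ from two independent samples. Nothing is assumed about $H$, $\mu$ or $f$. The reconstruction is linear, and its coefficients at a point $x$ depend only on the feature vectors of $x$ and of the $2n$ sampled points. With $r\ge3$ samples we get an unbiased estimator in $H$ with $C=1+27/(r-2)$ (Corollary \ref{cor:unbiased}).

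\paragraph{Two samples are needed.}
If one sample is supplemented by an independent random set $\mathcal R$, then in the worst case every estimator has $C\ge n+1-\E|\mathcal R|$ (Proposition \ref{prop:lower}). So even $99\%$ of a second sample is not enough. The same bound shows that leveraged volume sampling needs order $n\log n$ points to satisfy \eqref{eq:goal} with a fixed $C$. The two oversampling schemes above thus differ by a logarithmic factor, although their known guarantees were alike.

\paragraph{Matrices and networks.}
Two independent runs of adaptive randomized pivoting select at most $2n$ columns whose expected squared Frobenius error is within a factor $27$ of the error of the input subspace (Theorem \ref{thm:css}). We also bound the expected inverse of every reweighted Gram matrix in trace (Theorem \ref{thm:gram}). This controls the noise in least squares and the effective resistances in a union of two random spanning trees (Corollary \ref{cor:trees}).

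\paragraph{Scope.}
The reconstruction in Theorem \ref{thm:main} is not the weighted least squares fit used in \cite{NM}, and we do not prove \eqref{eq:goal} for that fit. Its definition involves exponentially many determinants. On finite spaces we give a polynomial-time substitute with $C=28$ (Theorem \ref{thm:algo}). The two-sample results for matrices and networks use only standard projections and least squares. We do not expect $27$ to be the best constant.

\subsection{Structure of the paper}

Section \ref{sec:results} states the inequality for mixed discriminants and its consequences. Section \ref{sec:cost} deals with computation, and Section \ref{sec:ideas} outlines the argument. Appendix \ref{app:background} lists the classical facts that we use. The complete proofs are in Appendices \ref{app:mixed}--\ref{app:algo}.

\section{Main results}\label{sec:results}

\subsection{Mixed discriminants: a dimension-free inequality}\label{sec:mixed}

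The mixed discriminant of real symmetric $d\times d$ matrices $A_1,\dots,A_d$ is
\[
 \D(A_1,\dots,A_d):=\frac{\partial^d}{\partial t_1\cdots\partial t_d}\det(t_1A_1+\dots+t_dA_d).
\]
All our upper bounds come from the following statement.

\begin{theorem}\label{thm:mixed}
Let $A_1,\dots,A_m$ be positive semidefinite $(m+1)\times(m+1)$ matrices with $\tr A_i\le1$. Then
\[
 \sum_{i=1}^m\D(A_1,\dots,A_m,A_i)\le\frac{27}{2}\,\D(A_1,\dots,A_m,I).
\]
\end{theorem}

Since $A_i\preceq I$, the inequality is trivial with $m$ in place of $27/2$.

\begin{remark}
Let $\xi_1,\dots,\xi_m\in\R^{m+1}$ be independent with $\E\xi_i\xi_i^\top=A_i$. Let $\nu$ be their cross product, defined by $\nu^\top u=\det(\xi_1,\dots,\xi_m,u)$. Theorem \ref{thm:mixed} says that
\[
 \E\,\nu^\top(A_1+\dots+A_m)\nu\le\tfrac{27}2\,\E|\nu|^2 .
\]
The matrix $\sum_iA_i$ can have eigenvalues of order $m$, but on average the normal vector nearly avoids the corresponding directions.
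\end{remark}

\subsection{Approximation on arbitrary measure spaces}\label{sec:approx}

Throughout, $\Sa_1,\Sa_2,\dots$ are independent samples from \eqref{eq:dpp}. We write $\Sa_1=(X_1,\dots,X_n)$ and $\Sa_2=(X_{n+1},\dots,X_{2n})$. If $\mu$ has atoms, a point may occur in both.

\subsubsection{Quasi-optimality from two samples}

\begin{theorem}\label{thm:main}
For every $n\ge1$ there is a Borel map $c:(\R^n)^{2n+1}\to\R^{2n}$ with the following property. For every $(\X,\mu)$ and every orthonormal system $\phi_1,\dots,\phi_n$, the reconstruction
\begin{equation}\label{eq:estimator}
 \widehat f(x):=\sum_{j=1}^{2n}c_j\big(v(X_1),\dots,v(X_{2n}),v(x)\big)\,f(X_j)
\end{equation}
almost surely reproduces all elements of $H$, and
\[
 \E\|f-\widehat f\|^2\le27\,e(f)^2\qquad\text{for every }f\in L^2(\mu).
\]
\end{theorem}

In particular $\widehat f\in L^2(\mu)$ almost surely. If an element of $H$ is wanted, then $\Pi\widehat f$ satisfies \eqref{eq:goal} with $C=28$, because $\|f-\Pi\widehat f\|^2=e(f)^2+\|\Pi(f-\widehat f)\|^2$.

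\subsubsection{Application to unbiased regression}

Further samples can be used to estimate the projection of the residual, with $\widehat f$ as a control variate.

\begin{corollary}\label{cor:unbiased}
For $r\ge3$, define an element of $H$ by
\[
 \widetilde f:=\Pi\widehat f+\frac1{r-2}\sum_{s=3}^r\sum_{x\in\Sa_s}\frac{K(\cdot,x)}{K(x,x)}\big(f(x)-\widehat f(x)\big).
\]
Then $\E\widetilde f=\Pi f$ and $\E\|f-\widetilde f\|^2\le\big(1+\frac{27}{r-2}\big)e(f)^2$.
\end{corollary}

\subsubsection{Sharpness of the number of samples}

The lower bound uses the simplex example, which is the standard hard instance for one volume sample \cite{DRVW,DW}.

\begin{proposition}\label{prop:lower}
Let $\X=\{0,\dots,n\}$ with counting measure, and let $H=\{f:\sum_xf(x)=0\}$. Let $\mathcal R\subset\X$ be a random set, independent of $\Sa_1$ and chosen without reference to $f$. Suppose that an estimator, possibly nonlinear or randomized, sees $f$ only on $\Sa_1\cup\mathcal R$ and satisfies \eqref{eq:goal}. Then
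\[
 C\ge n+1-\E|\mathcal R| .
\]
If $\mathcal R$ consists of $s$ independent leverage score draws, then $s\ge n\log\frac{n+1}C$.
\end{proposition}

Taking $\mathcal R=\emptyset$ shows that one sample is not quasi-optimal. Together with Theorem \ref{thm:main}, this answers the question of the introduction: exactly two samples are needed.

\subsection{Column subset selection and Nystr\"om approximation}\label{sec:css}

\begin{theorem}\label{thm:css}
\begin{enumerate}
\item[(i)] Let $V\in\R^{M\times n}$ have orthonormal columns. Let $\Sa_1,\Sa_2$ be independent samples from the projection DPP of its column space on $\{1,\dots,M\}$. For a real matrix $F$ with $M$ columns, let $P$ be the orthogonal projection onto the span of the columns indexed by $\Sa_1\cup\Sa_2$. Then
\[
 \E\|F-PF\|_{\mathrm F}^2\le27\,\|F-FVV^\top\|_{\mathrm F}^2 .
\]
\item[(ii)] Let $k(x,y)=\sum_{j\ge1}\sigma_j\phi_j(x)\phi_j(y)$ converge pointwise, where $(\phi_j)$ is orthonormal in $L^2(\mu)$, $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $\sum_j\sigma_j<\infty$. Let $\Sa_1,\Sa_2$ be independent samples from the projection DPP of $\phi_1,\dots,\phi_n$. Let $\widehat k$ be the Nystr\"om approximation of $k$ with landmarks $\Sa_1\cup\Sa_2$. Then
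\[
 \E\int\big(k(x,x)-\widehat k(x,x)\big)\dd\mu(x)\le27\sum_{j>n}\sigma_j .
\]
\end{enumerate}
\end{theorem}

If $V$ contains the leading $n$ right singular vectors of $F$, the right side of (i) is $27$ times the optimal rank-$n$ error. With one sample the corresponding factor is $n+1$ \cite{CK}. The result applies equally to approximate singular vectors, and the selection never reads $F$.

\begin{remark}
Both errors decrease when points are added. By Markov's inequality and independence, with $2q$ samples they exceed $t$ times the stated bounds with probability at most $t^{-q}$.
\end{remark}

\subsection{Least squares and large networks}\label{sec:gram}

For a measurable $\gamma:\X\to(0,\infty)$, set
\[
 G_\gamma:=\sum_{j=1}^{2n}\frac{v(X_j)v(X_j)^\top}{\gamma(X_j)} .
\]
This matrix is almost surely invertible.

\begin{theorem}\label{thm:gram}
For every such $\gamma$, we have $\E\tr G_\gamma^{-1}\le26\int\gamma\dd\mu$.
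\end{theorem}

Suppose that an element of $H$ is observed at each $X_j$ with independent centred noise of variance $\gamma(X_j)$. Then $\tr G_\gamma^{-1}$ is the conditional $L^2(\mu)$ risk of least squares with weights $1/\gamma$. For a given $\gamma$, sharper bounds follow from the volume-rescaled design adapted to it \cite{DWH22}. In Theorem \ref{thm:gram}, one design serves every noise profile.

Now take a connected loopless graph on $n+1$ vertices, with conductances $a_e>0$. Let $R(e)$ be the effective resistance between the endpoints of the edge $e$. Draw two independent spanning trees, each with probability proportional to the product of its conductances. Form their union as a multigraph, and give each copy of $e$ the conductance $1/R(e)$. This is the usual reweighting by inverse inclusion probabilities. Let $\widetilde R$ denote effective resistance in the new network.

\begin{corollary}\label{cor:trees}
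With sums over all edges of the original graph,
\[
 \E\sum_ea_e\widetilde R(e)\le26\sum_ea_eR(e)=26\,n .
\]
\end{corollary}

No single spanning tree has this property: on the square grid the sum is at least of order $n\log n$ for every tree \cite{AKPW}. Unions of two random trees were studied for their cuts in \cite{GRV}. Order $\log n$ trees are necessary \cite{KS} and sufficient \cite{KKS} for a full spectral sparsifier.

\section{Computational costs}\label{sec:cost}

Let $\X=\{1,\dots,M\}$. After rescaling, we may take $\mu$ to be counting measure and describe $H$ by a matrix $V\in\R^{M\times n}$ with orthonormal columns. The sequential algorithm of \cite{HKPV} can be implemented in $O(Mn^2)$ operations per sample. Rejection sampling reduces this to an expected $O(Mn+n^3\log n)$ \cite{BTA}. The two samples can be drawn in parallel. Theorems \ref{thm:css} and \ref{thm:gram} need nothing more than a projection or a least squares fit.

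For Theorem \ref{thm:main}, we replace the map $c$ by kriging with a precomputed covariance. Let $\Gamma$ be a positive definite $M\times M$ matrix, and let $\delta_x$ denote the standard basis vectors of $\R^M$. For each $x$, let $b_x$ solve
\begin{equation}\label{eq:kriging}
 \min\big\{(\delta_x-b)^\top\Gamma(\delta_x-b):\ b\text{ is supported on }\Sa_1\cup\Sa_2,\ V^\top(\delta_x-b)=0\big\},
\end{equation}
and set $\widehat f_\Gamma(x):=b_x^\top f$. This amounts to a linear system of size at most $3n$.

\begin{theorem}\label{thm:algo}
There is a randomized algorithm that receives only $V$ and returns $\Gamma\succ0$ such that, with fresh samples $\Sa_1,\Sa_2$,
\[
 \E\|f-\widehat f_\Gamma\|^2\le28\,e(f)^2\qquad\text{for every }f\in\R^M .
\]
The expectation is over $\Gamma$ and the samples. The algorithm performs $O(M^2n^2)$ iterations. Each consists of two DPP draws, the solution of \eqref{eq:kriging}, matrix products, and one symmetric eigendecomposition of order $M$.
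\end{theorem}

The preprocessing uses no labels. Its cost is polynomial but large, and we have not tried to reduce it.

\section{Main ideas and key proof ingredients}\label{sec:ideas}

We first treat the test point like the sampled points. Fix $2n+1$ points, and average over all ways of splitting them into two samples and one test point. The expected error becomes an integral of a weighted sum of $2n+1$ leave-one-out errors. The benchmark $e(f)^2$ is also an integral over $2n+1$ points, of a sum of products of squared determinants. We compare the two integrands configuration by configuration, so the measure $\mu$ plays no further role.

A leave-one-out predictor that reproduces $H$ is a linear relation among the $2n+1$ feature vectors. By convex separation, it is enough to find good relations for each fixed quadratic form on the space of relations. Complementary minors turn this into a statement about two-colourings of $2n+1$ unit vectors in $\R^{n+1}$. Encoding the colours by two diagonal blocks, as in \cite{MSS}, gives $2n+1$ matrices of order $2n+2$. This is the setting of Theorem \ref{thm:mixed}.

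That theorem compares two geometries. One is Euclidean. The other is given by the functional $\Phi=\D(A_1,\dots,A_m,\cdot)$. Alexandrov's inequality implies that, in the geometry of $\Phi$, the random vectors $\xi_i$ cannot all lie close to one subspace of dimension $m/3$. We apply this to the span of a random third of the vectors. For some index $i$, the quantity $\Phi(A_i)$ is then comparable to the $\Phi$-size of the Euclidean Gram--Schmidt residual of $\xi_i$ against that span.

We condition on $\xi_i$ and repeat. The functional $\Phi$ changes at each step, and the order of the indices cannot be predicted. But Gram--Schmidt residuals are orthogonal in any order, so their contributions add up to at most the identity. This accounting is in the spirit of the random sampling lemma of Karger, Klein and Tarjan \cite{KKT}.

\appendix

\section{Background}\label{app:background}

\subsection{Background on projection DPPs}

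Andr\'eief's identity states that, for $g_1,\dots,g_k\in L^2(\mu)$,
\[
 \int\det[g_a(x_b)]_{a,b\le k}^2\dd\mu^{\otimes k}=k!\,\det[\langle g_a,g_b\rangle]_{a,b\le k}.
\]
It shows that \eqref{eq:dpp} is a probability density. Applied to $\phi_1,\dots,\phi_n,f$, it gives
\begin{equation}\label{eq:andreief}
 \int\det\big[v(x_b)^\top,\ f(x_b)\big]_{b\le n+1}^2\dd\mu^{\otimes(n+1)}=(n+1)!\,e(f)^2 .
\end{equation}
Suppose that $\det(v(x_1),\dots,v(x_n))\ne0$, and let $\mathcal If\in H$ interpolate $f$ at $x_1,\dots,x_n$. The determinant in \eqref{eq:andreief} then equals $\det(v(x_1),\dots,v(x_n))\,(f-\mathcal If)(x_{n+1})$. This yields the one-sample bound
\begin{equation}\label{eq:one}
 \E\|f-\mathcal I_{\Sa_1}f\|^2\le(n+1)\,e(f)^2 .
\end{equation}
Finally, if $\int h(x)^2K(x,x)\dd\mu<\infty$, the one- and two-point correlation functions give $\E\sum_{x\in\Sa_1}h(x)=\int h(x)K(x,x)\dd\mu$ and
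\begin{equation}\label{eq:variance}
 \Var\sum_{x\in\Sa_1}h(x)=\int h(x)^2K(x,x)\dd\mu-\sum_{a,b\le n}\Big(\int h\phi_a\phi_b\dd\mu\Big)^2\le\int h(x)^2K(x,x)\dd\mu .
\end{equation}

\subsection{Background on mixed discriminants}

The mixed discriminant is symmetric and multilinear, and
\begin{equation}\label{eq:rankone}
 \D(u_1u_1^\top,\dots,u_du_d^\top)=\det(u_1,\dots,u_d)^2 .
\end{equation}
Hence it is nonnegative on positive semidefinite arguments. For independent random vectors with finite second moments, $\D(\E\xi_1\xi_1^\top,\dots,\E\xi_d\xi_d^\top)=\E\det(\xi_1,\dots,\xi_d)^2$.

Fix positive semidefinite $C_1,\dots,C_{d-2}$, and set $Q(X,Y):=\D(X,Y,C_1,\dots,C_{d-2})$. \emph{Alexandrov's inequality} states that
\[
 Q(A,X)^2\ge Q(A,A)\,Q(X,X)\qquad\text{for }A\succeq0\text{ and symmetric }X .
\]
A short proof is given in \cite{SvH}. We use it only through the following standard consequence, whose analogue for mixed volumes is known as Fenchel's inequality.

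\begin{lemma}\label{lm:fenchel}
If $A,X,Y\succeq0$, then $Q(A,A)\,Q(X,Y)\le2\,Q(A,X)\,Q(A,Y)$.
\end{lemma}

\begin{proof}
Apply Alexandrov's inequality to $A$ and $tX+t^{-1}Y$, where $t>0$. Since $Q(X,X)$ and $Q(Y,Y)$ are nonnegative,
\[
 \big(tQ(A,X)+t^{-1}Q(A,Y)\big)^2\ge2\,Q(A,A)\,Q(X,Y).
\]
The infimum of the left side over $t>0$ is $4Q(A,X)Q(A,Y)$.
\end{proof}

\subsection{Two determinant identities}

For a $d\times d$ matrix $P$, differentiating $\det((I+tP)u_1,\dots,(I+tP)u_d)$ at $t=0$ gives
\begin{equation}\label{eq:trace}
 \sum_{i=1}^d\det(u_1,\dots,Pu_i,\dots,u_d)=\tr P\cdot\det(u_1,\dots,u_d).
\end{equation}

Next, let $U\in\R^{N\times n}$ and $W\in\R^{N\times(N-n)}$ have full column rank, with $U^\top W=0$. Then there is $\kappa>0$ such that
\begin{equation}\label{eq:gale}
 \det(U_T)^2=\kappa\det(W_{T^c})^2\qquad\text{for every }T\subset[N]\text{ with }|T|=n,
\end{equation}
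where subscripts select rows. Indeed, changing bases only changes $\kappa$, so we may assume that $[U,W]$ is orthogonal. In that case
\[
 \det(U_TU_T^\top)=\det(I-W_TW_T^\top)=\det(I-W_T^\top W_T)=\det(W_{T^c}^\top W_{T^c}).
\]

\section{Proofs from Subsection \ref{sec:mixed}}\label{app:mixed}

By continuity, we may assume that every $A_i$ is positive definite. Let $\xi_1,\dots,\xi_m$ be independent, finitely supported random vectors with
\[
 \E\xi_i\xi_i^\top=A_i,\qquad|\xi_i|\le1 .
\]
To construct $\xi_i$, pick a vector from an orthonormal eigenbasis of $A_i$ with probability proportional to its eigenvalue, and multiply it by $\sqrt{\tr A_i}$.

For $S\subset[m]$, we call \emph{$S$-functional} any linear map of the form
\begin{equation}\label{eq:functional}
 \Phi(X)=\D\big((A_i)_{i\in S},\,(\eta_j\eta_j^\top)_{j\in[m]\setminus S},\,X\big),
\end{equation}
where the $\eta_j\in\R^{m+1}$ are fixed vectors. Such a map is monotone for the order $\preceq$. It vanishes if the $\eta_j$ are linearly dependent. It defines a seminorm
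\[
 \|u\|_\Phi^2:=\Phi(uu^\top)=\E\det\big((\xi_i)_{i\in S},(\eta_j)_{j\notin S},u\big)^2 ,
\]
and $\Phi(A_i)=\E\|\xi_i\|_\Phi^2$. For a deterministic subspace $L\subset\R^{m+1}$, set
\[
 d_i(L):=\E\min_{l\in L}\|\xi_i-l\|_\Phi^2 .
\]
Thus $d_i$ is a deterministic function on subspaces, and it decreases as $L$ grows.

We need two lemmas. The first says that no subspace of small dimension is close to all the $\xi_i$ in this seminorm.

\begin{lemma}\label{lm:rank}
Let $|S|=s\ge1$, and let $\Phi$ be an $S$-functional whose vectors $\eta_j$ are linearly independent. Then $\Phi(A_i)>0$ for every $i\in S$. Moreover, if $0\le k\le s$ and $\dim L\le k$, then
\[
 \frac1s\sum_{i\in S}\frac{d_i(L)}{\Phi(A_i)}\ge\frac12\Big(1-\frac ks\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $E_0:=\Span\{\eta_j:j\notin S\}$, which has dimension $m-s$. The support of each $\xi_i$ spans $\R^{m+1}$. So if $u\notin E_0$, we can complete $u$ and the $\eta_j$ to a basis by choosing one vector from the support of each $\xi_i$, $i\in S$. Hence $\|u\|_\Phi=0$ exactly when $u\in E_0$. In particular, $\Phi(A_i)>0$.

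Fix a complement $E_1$ of $E_0$. On $E_1$ the seminorm comes from an inner product. Put $L':=L+E_0$, so that $L'=E_0\oplus(L'\cap E_1)$. Let $E_2$ be the $\Phi$-orthogonal complement of $L'\cap E_1$ in $E_1$. Then $\R^{m+1}=L'\oplus E_2$, and these two subspaces are $\Phi$-orthogonal. Let $P$ be the projection onto $E_2$ along $L'$. It satisfies
\[
 P\eta_j=0,\qquad\tr P=\dim E_2\ge s+1-k\ge1,\qquad d_i(L)=\E\|P\xi_i\|_\Phi^2=\Phi(PA_iP^\top).
\]

Choose $u\in E_2\setminus\{0\}$, so that $Pu=u$ and $\Phi(uu^\top)>0$. Let $\Delta$ be the determinant with columns $(\xi_i)_{i\in S}$, $(\eta_j)_{j\notin S}$ and $u$. Let $\Delta_i$ be the same determinant with $\xi_i$ replaced by $P\xi_i$. By \eqref{eq:trace},
\[
 \sum_{i\in S}\Delta_i=(\tr P-1)\,\Delta .
\]
Square this identity, apply the Cauchy--Schwarz inequality, and take expectations:
\begin{equation}\label{eq:cs}
 (s-k)^2\,\Phi(uu^\top)\le s\sum_{i\in S}\E\Delta_i^2 .
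\end{equation}

Let $Q_i(Y,X)$ be the expression \eqref{eq:functional} with the argument $A_i$ replaced by $Y$. Then $Q_i(A_i,X)=\Phi(X)$ and $\E\Delta_i^2=Q_i(PA_iP^\top,uu^\top)$. Lemma \ref{lm:fenchel} gives
\[
 \E\Delta_i^2\le\frac{2\,\Phi(PA_iP^\top)\,\Phi(uu^\top)}{\Phi(A_i)}=\frac{2\,d_i(L)}{\Phi(A_i)}\,\Phi(uu^\top).
\]
Substitute this into \eqref{eq:cs} and divide by $2s^2\Phi(uu^\top)$.
\end{proof}

We now define the potential. Let $\beta_1,\dots,\beta_m$ be Bernoulli variables with mean $1/3$, independent of each other and of the $\xi_i$. For $S\subset[m]$, let
\[
 L_S:=\Span\{\xi_i:i\in S,\ \beta_i=1\}.
\]
Let $O_S$ be the \emph{Euclidean} orthogonal projection onto $L_S$, and set $\Lambda_S:=\E O_S$. The matrices $\Lambda_S$ do not depend on any functional $\Phi$, and $0\preceq\Lambda_S\preceq I$.

\begin{lemma}\label{lm:step}
For every nonempty $S$ and every $S$-functional $\Phi$, there is $i\in S$ such that
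\[
 \Phi(A_i)\le\frac{27}2\,\Phi\big(\Lambda_S-\Lambda_{S\setminus\{i\}}\big).
\]
\end{lemma}

\begin{proof}
We may assume that the $\eta_j$ are linearly independent, since otherwise $\Phi=0$. Apply Lemma \ref{lm:rank} to each realization of $L_S$, with $k=\sum_{i\in S}\beta_i$. By Jensen's inequality, $\E(1-k/s)^2\ge4/9$. Hence there is a deterministic $i\in S$ with
\begin{equation}\label{eq:good}
 \E\,d_i(L_S)\ge\tfrac29\,\Phi(A_i).
\end{equation}
Put $J:=I-O_{S\setminus\{i\}}$. For every vector $u$, we have $u-Ju\in L_{S\setminus\{i\}}\subset L_S$, and so $\min_{l\in L_S}\|u-l\|_\Phi\le\|Ju\|_\Phi$. Integrating over $u$ with respect to the law of $\xi_i$ gives, for each realization,
\begin{equation}\label{eq:residual}
 d_i(L_S)\le\Phi(JA_iJ).
\end{equation}

The difference $O_S-O_{S\setminus\{i\}}$ equals $J\xi_i\xi_i^\top J/|J\xi_i|^2$ if $\beta_i=1$ and $J\xi_i\ne0$. Otherwise it vanishes. Since $|J\xi_i|\le1$, in all cases
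\[
 O_S-O_{S\setminus\{i\}}\succeq\beta_i\,J\xi_i\xi_i^\top J .
\]
The variables $\beta_i$, $\xi_i$ and $J$ are independent, so $\Lambda_S-\Lambda_{S\setminus\{i\}}\succeq\frac13\E[JA_iJ]$. Apply $\Phi$, and then use \eqref{eq:residual} and \eqref{eq:good}:
\[
 \Phi\big(\Lambda_S-\Lambda_{S\setminus\{i\}}\big)\ge\tfrac13\,\E\,d_i(L_S)\ge\tfrac2{27}\,\Phi(A_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
We show by induction on $|S|$ that every $S$-functional satisfies
\begin{equation}\label{eq:induction}
 \sum_{j\in S}\Phi(A_j)\le\frac{27}2\,\Phi(\Lambda_S).
\end{equation}
For $S=\emptyset$, both sides vanish. Otherwise, take $i$ from Lemma \ref{lm:step}. The matrix $A_i$ is a finite sum of matrices of the form $\eta\eta^\top$. By multilinearity, $\Phi$ is therefore a finite sum of $(S\setminus\{i\})$-functionals. Adding the induction hypothesis over these gives
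\[
 \sum_{j\in S\setminus\{i\}}\Phi(A_j)\le\frac{27}2\,\Phi\big(\Lambda_{S\setminus\{i\}}\big).
\]
Adding the inequality of Lemma \ref{lm:step} proves \eqref{eq:induction}. The theorem follows by taking $S=[m]$ and using $\Lambda_{[m]}\preceq I$.
\end{proof}

\section{Proofs from Subsection \ref{sec:approx}}\label{app:approx}

\subsection{An inequality for $2n+1$ vectors}

Let $N:=2n+1$, and fix $\mathbf v=(v_1,\dots,v_N)\in(\R^n)^N$. For an $n$-subset $T\subset[N]$, let $\Delta_T:=\det(v_j)_{j\in T}$. Define
\[
 p_i:=\sum_{(T,T')}\Delta_T^2\Delta_{T'}^2,
\]
where the sum runs over ordered partitions of $[N]\setminus\{i\}$ into two $n$-subsets. Let
\[
 Z:=\Big\{z\in\R^N:\sum_jz_jv_j=0\Big\},\qquad Z_i:=\{z\in Z:z_i=1\}.
\]
If $p_i>0$, then $(v_j)_{j\ne i}$ spans $\R^n$, so $Z_i\ne\emptyset$.

For an $(n+1)$-subset $C\subset[N]$, define $\zeta_C\in\R^N$ by
\[
 \zeta_C^\top y=\det\big[v_j^\top,\ y_j\big]_{j\in C},\qquad y\in\R^N .
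\]
This vector is supported on $C$, and $(\zeta_C)_i^2=\Delta_{C\setminus\{i\}}^2$ for $i\in C$. It belongs to $Z$, because the determinant vanishes when $y_j$ is a linear function of $v_j$. Finally, set
\[
 B:=\sum_{|C|=n+1}\Delta_{C^c}^2\,\zeta_C\zeta_C^\top .
\]
Note that $B_{ii}=p_i$.

\begin{lemma}\label{lm:scalar}
For every positive semidefinite $N\times N$ matrix $\Gamma$,
\[
 \sum_{i:\,p_i>0}p_i\inf_{z\in Z_i}z^\top\Gamma z\le27\tr(\Gamma B).
\]
\end{lemma}

\begin{proof}
Replacing $\Gamma$ by $\Gamma+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume $\Gamma\succ0$. We may also assume that some $p_i$ is positive. Then $\dim Z=n+1$.

Let $W\in\R^{N\times(n+1)}$ have as its columns a basis of $Z$ with $W^\top\Gamma W=I$. Denote its rows by $w_1,\dots,w_N$. For $T\subset[N]$, write $\vol(T)^2$ for the Gram determinant of $(w_j)_{j\in T}$. By \eqref{eq:gale}, there is $\kappa>0$ with $\Delta_T^2=\kappa\vol(T^c)^2$ for every $n$-subset $T$. Thus
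\begin{equation}\label{eq:p}
 p_i=\kappa^2\sum_{(T,T')}\vol(T\cup\{i\})^2\vol(T'\cup\{i\})^2 .
\end{equation}
Each term involves every $w_j$. As some $p_i$ is positive, no $w_j$ vanishes. Writing $z=Wa$, we get
\begin{equation}\label{eq:inf}
 \inf_{z\in Z_i}z^\top\Gamma z=\min\{|a|^2:w_i^\top a=1\}=|w_i|^{-2}.
\end{equation}

Next, write $\zeta_C=Wa_C$. Then $w_j^\top a_C=0$ for $j\in C^c$, and $(w_i^\top a_C)^2=\kappa\vol(C^c\cup\{i\})^2$ for $i\in C$. If $(w_j)_{j\in C^c}$ is linearly dependent, this forces $a_C=0$. Otherwise $a_C$ is a multiple of the cross product of these $n$ vectors. The multiple is $\pm\sqrt\kappa$, because the $w_i$ span $\R^{n+1}$. In both cases $\zeta_C^\top\Gamma\zeta_C=|a_C|^2=\kappa\vol(C^c)^2$. Therefore
\begin{equation}\label{eq:B}
 \tr(\Gamma B)=\kappa^2\sum_{|C|=n+1}\vol(C)^2\vol(C^c)^2 .
\end{equation}

Define $N$ matrices of order $2n+2=N+1$, each of trace one, by
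\[
 A_j:=\frac1{2|w_j|^2}\begin{pmatrix}w_jw_j^\top&0\\0&w_jw_j^\top\end{pmatrix},\qquad\text{and set }\ \omega:=\prod_{j=1}^N\frac1{2|w_j|^2}.
\]
We expand the mixed discriminants of Theorem \ref{thm:mixed} by multilinearity and \eqref{eq:rankone}. A term assigns each argument to one of the two blocks. It vanishes unless each block receives exactly $n+1$ vectors.

In $\D(A_1,\dots,A_N,A_i)$, the two copies of $w_i$ must go to different blocks, which can happen in two ways. By \eqref{eq:p},
\[
 \D(A_1,\dots,A_N,A_i)=\frac\omega{2|w_i|^2}\cdot\frac{2p_i}{\kappa^2}=\frac\omega{\kappa^2}\cdot\frac{p_i}{|w_i|^2}.
\]
In $\D(A_1,\dots,A_N,I)$, one of the two blocks receives a set $C$ of $n+1$ indices. The other receives $C^c$ and one standard basis vector. Summing the squared determinant over that basis vector gives $\vol(C^c)^2$. By \eqref{eq:B},
\[
 \D(A_1,\dots,A_N,I)=\frac\omega{\kappa^2}\cdot2\tr(\Gamma B).
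\]
Theorem \ref{thm:mixed} now gives $\sum_ip_i|w_i|^{-2}\le27\tr(\Gamma B)$. By \eqref{eq:inf}, this is the claim.
\end{proof}

The next lemma chooses the relations once, for all $\Gamma$ simultaneously. Call a family $(z^{(i)})_{i\le N}$ of vectors in $\R^N$ \emph{admissible} if $z^{(i)}\in Z_i$ when $p_i>0$, and $z^{(i)}=0$ when $p_i=0$.

\begin{lemma}\label{lm:selection}
There is a Borel map assigning to each $\mathbf v$ an admissible family such that
\begin{equation}\label{eq:matrix}
 \sum_{i=1}^Np_i\,z^{(i)}(z^{(i)})^\top\preceq27B .
\end{equation}
The map is equivariant under relabellings of $[N]$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of symmetric matrices $Y$ such that $Y\succeq\sum_ip_iz^{(i)}(z^{(i)})^\top$ for some admissible family. Admissible families form a nonempty affine space, and $z\mapsto zz^\top$ is convex for the order $\preceq$. Hence $\mathcal K$ is convex. It is closed, because the families that witness a convergent sequence in $\mathcal K$ are bounded.

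Suppose that $27B\notin\mathcal K$. Then some symmetric $\Gamma$ satisfies
\[
 27\tr(\Gamma B)<\inf_{Y\in\mathcal K}\tr(\Gamma Y).
\]
Since $\mathcal K$ is stable under adding positive semidefinite matrices, we must have $\Gamma\succeq0$. The infimum then equals the left side of Lemma \ref{lm:scalar}, which is a contradiction.

So the admissible families satisfying \eqref{eq:matrix} form a nonempty closed convex set. Select its unique element that minimizes $\sum_i|z^{(i)}|^2$. Uniqueness gives equivariance. The graph of the selection is described by a first-order formula in polynomial inequalities. By the Tarski--Seidenberg theorem the selection is semialgebraic, and hence Borel.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $\mathbf x\in\X^N$, we evaluate the objects above at $\mathbf v=(v(x_1),\dots,v(x_N))$. We write $\mathbf x_{-i}$ for $\mathbf x$ with its $i$-th entry removed, and $f(\mathbf x):=(f(x_1),\dots,f(x_N))^\top$.

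\begin{lemma}\label{lm:symmetrize}
Let $q:\X^{2n}\times\X\to[0,\infty]$ be measurable and symmetric in its first $2n$ arguments. Then
\begin{equation}\label{eq:sym}
 \E\int q(X_1,\dots,X_{2n};x)\dd\mu(x)=\frac1{N!}\int\sum_{i=1}^Np_i\,q(\mathbf x_{-i};x_i)\dd\mu^{\otimes N}.
\end{equation}
Moreover, for every $f\in L^2(\mu)$,
\begin{equation}\label{eq:bench}
 \frac1{N!}\int f(\mathbf x)^\top Bf(\mathbf x)\dd\mu^{\otimes N}=e(f)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:sym} equals $(n!)^{-2}\int\Delta_T^2\Delta_{T'}^2\,q(\mathbf x_{-i};x_i)\dd\mu^{\otimes N}$ for $T=[n]$, $T'=[2n]\setminus[n]$ and $i=N$. Relabelling shows that this integral is the same for all $N!/(n!)^2$ triples $(T,T',i)$. Averaging over the triples proves \eqref{eq:sym}.

For each $(n+1)$-subset $C$, the factors $\Delta_{C^c}^2$ and $(\zeta_C^\top f(\mathbf x))^2$ depend on disjoint sets of variables. By \eqref{eq:andreief}, their product integrates to $n!\,(n+1)!\,e(f)^2$. There are $N!/(n!\,(n+1)!)$ such subsets, which proves \eqref{eq:bench}.
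\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With the family from Lemma \ref{lm:selection}, define $c_j(\mathbf v):=-z^{(N)}_j$ for $j\le2n$. At $\mathbf x=(X_1,\dots,X_{2n},x)$, the number $p_N$ does not depend on $x$, and it is almost surely positive. On this event $z^{(N)}\in Z_N$, so
\[
 f(x)-\widehat f(x)=(z^{(N)})^\top f(\mathbf x)\qquad\text{for every }x .
\]
The right side vanishes for $f\in H$, because $z^{(N)}\in Z$.

Let $q(\mathbf x_{-N};x_N):=\big((z^{(N)})^\top f(\mathbf x)\big)^2$. By equivariance, $q$ is symmetric in its first $2n$ arguments, and $q(\mathbf x_{-i};x_i)=\big((z^{(i)})^\top f(\mathbf x)\big)^2$ for every $i$. Applying \eqref{eq:sym}, \eqref{eq:matrix} and \eqref{eq:bench} in turn gives
\begin{align*}
 \E\|f-\widehat f\|^2&=\frac1{N!}\int\sum_{i=1}^Np_i\big((z^{(i)})^\top f(\mathbf x)\big)^2\dd\mu^{\otimes N}\\
 &\le\frac{27}{N!}\int f(\mathbf x)^\top Bf(\mathbf x)\dd\mu^{\otimes N}=27\,e(f)^2 .\qedhere
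\end{align*}
\end{proof}

\subsection{Proofs of Corollary \ref{cor:unbiased} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Corollary \ref{cor:unbiased}]
Condition on $\Sa_1,\Sa_2$, and let $g:=f-\widehat f\in L^2(\mu)$. Put $h_a(x):=\phi_a(x)g(x)/K(x,x)$, with $h_a(x):=0$ where $K(x,x)=0$. All the $\phi_a$ vanish at such points.

The coefficient of $\phi_a$ in $\widetilde f-\Pi\widehat f$ is the average of $\sum_{x\in\Sa_s}h_a(x)$ over $3\le s\le r$. Its conditional mean is $\langle\phi_a,g\rangle$. So the conditional mean of $\widetilde f$ is $\Pi\widehat f+\Pi g=\Pi f$. By \eqref{eq:variance} and $\sum_a\phi_a(x)^2=K(x,x)$,
\[
 \E\big[\|\widetilde f-\Pi f\|^2\,\big|\,\Sa_1,\Sa_2\big]\le\frac1{r-2}\sum_{a=1}^n\int h_a(x)^2K(x,x)\dd\mu\le\frac{\|g\|^2}{r-2}.
\]
Now use Theorem \ref{thm:main} and $\|f-\widetilde f\|^2=e(f)^2+\|\widetilde f-\Pi f\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
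By symmetry, $\Sa_1$ omits one uniformly random point of $\X$. By independence, this point is also missing from $\mathcal R$ with probability $1-\E|\mathcal R|/(n+1)$.

Let $f=\mathbf 1$, so that $e(f)^2=n+1$. Let $f_j:=\mathbf 1-(n+1)\mathbf 1_{\{j\}}\in H$. By \eqref{eq:goal}, the estimator recovers $f_j$ exactly, almost surely. On the event $j\notin\Sa_1\cup\mathcal R$, it receives the same data from $f$ as from $f_j$. It then returns $f_j$, with squared error $(n+1)^2$. Hence
\[
 (n+1)^2\Big(1-\frac{\E|\mathcal R|}{n+1}\Big)\le C\,(n+1),
\]
which is the first claim.

The leverage score distribution is uniform in this example. So $s$ independent draws give $n+1-\E|\mathcal R|=(n+1)(1+1/n)^{-s}\ge(n+1)\exp(-s/n)$. This proves the second claim.
\end{proof}

\section{Proofs from Subsections \ref{sec:css} and \ref{sec:gram}}\label{app:applications}

\begin{proof}[Proof of Theorem \ref{thm:css}]
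Let $a(x)=(f_1(x),f_2(x),\dots)$ be a measurable map into $\ell^2$ with each $f_l\in L^2(\mu)$. The coefficients in \eqref{eq:estimator} do not depend on $f$. So $(\widehat f_1(x),\widehat f_2(x),\dots)$ is a linear combination of $a(X_1),\dots,a(X_{2n})$. Summing Theorem \ref{thm:main} over the coordinates gives
\[
 \E\int\operatorname{dist}\big(a(x),\Span\{a(X_j):j\le2n\}\big)^2\dd\mu(x)\le27\sum_le(f_l)^2 .
\]
For (i), let $a(x)$ be the $x$-th column of $F$. Then $\sum_le(f_l)^2=\|F-FVV^\top\|_{\mathrm F}^2$. For (ii), let $f_l=\sqrt{\sigma_l}\,\phi_l$. Then the squared distance equals $k(x,x)-\widehat k(x,x)$, and $\sum_le(f_l)^2=\sum_{l>n}\sigma_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
We may assume $\int\gamma\dd\mu<\infty$. Apply Lemma \ref{lm:scalar} with $\Gamma=\diag(\gamma(x_1),\dots,\gamma(x_N))$. Since $B_{ii}=p_i$, we have $\tr(\Gamma B)=\sum_ip_i\gamma(x_i)$. When $p_i>0$, the formula for a weighted minimum-norm solution gives
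\[
 \inf_{z\in Z_i}z^\top\Gamma z=\gamma(x_i)+v(x_i)^\top\Big(\sum_{j\ne i}\frac{v(x_j)v(x_j)^\top}{\gamma(x_j)}\Big)^{-1}v(x_i).
\]
Integrate the inequality of Lemma \ref{lm:scalar}, and apply \eqref{eq:sym} to each side. Since $\int vv^\top\dd\mu=I$, the result is
\[
 \int\gamma\dd\mu+\E\tr G_\gamma^{-1}\le27\int\gamma\dd\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trees}]
Let $u_e$ be the signed incidence vector of $e$. Let $\mathsf L=\sum_ea_eu_eu_e^\top$ be the Laplacian, viewed as an invertible operator on $\mathbf 1^\perp\cong\R^n$. On the edge set with counting measure, take $v(e):=\sqrt{a_e}\,\mathsf L^{-1/2}u_e$. Then $\sum_ev(e)v(e)^\top=I$. By the matrix-tree theorem, \eqref{eq:dpp} is the law of the weighted random spanning tree.

Choose $\gamma(e):=|v(e)|^2=a_eR(e)$, so that $\sum_e\gamma(e)=n$. Then $G_\gamma=\mathsf L^{-1/2}\widetilde{\mathsf L}\,\mathsf L^{-1/2}$, where $\widetilde{\mathsf L}$ is the Laplacian of the reweighted union. Therefore
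\[
 \tr G_\gamma^{-1}=\sum_ev(e)^\top G_\gamma^{-1}v(e)=\sum_ea_e\widetilde R(e),
\]
and Theorem \ref{thm:gram} applies.
\end{proof}

\section{Proofs from Section \ref{sec:cost}}\label{app:algo}

For $\Gamma\succ0$, let $R_\Gamma$ be the random matrix with rows $(\delta_x-b_x)^\top$, and set $Y_\Gamma:=R_\Gamma^\top R_\Gamma$. Then $\|f-\widehat f_\Gamma\|^2=f^\top Y_\Gamma f$, and $Y_\Gamma$ annihilates $H$.

\begin{lemma}\label{lm:moments}
For every fixed $\Gamma\succ0$,
\[
 \E\tr(\Gamma Y_\Gamma)\le27\tr\Gamma,\qquad\E\big[\tr(\Gamma Y_\Gamma)^2\big]\le\big((n+1)\tr\Gamma\big)^2 .
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\sum_lf_lf_l^\top$, so that $\sum_le(f_l)^2\le\tr\Gamma$. By \eqref{eq:kriging}, $\tr(\Gamma Y_\Gamma)$ is the least value of $\sum_l\|f_l-\mathcal Af_l\|^2$ over linear maps $\mathcal A$ that reproduce $H$ and use only the values on $\Sa_1\cup\Sa_2$. The rule of Theorem \ref{thm:main} is such a map, which gives the first bound.

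The interpolants at $\Sa_1$ and at $\Sa_2$ are also such maps. Their values $\tau_1,\tau_2$ are independent, and each has mean at most $(n+1)\tr\Gamma$ by \eqref{eq:one}. The second bound follows from $\tr(\Gamma Y_\Gamma)^2\le\tau_1\tau_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
We use online gradient ascent \cite{Zink}. Set
\[
 \alpha:=\frac1{54M},\qquad g:=55M(n+1),\qquad\eta:=\frac1{2g^2},\qquad T:=4g^2 .
\]
Let $\mathcal D$ be the set of positive semidefinite $M\times M$ matrices of trace one, and start from $\Gamma_1=I/M$. At step $t$, draw two new samples and compute $Y_t:=Y_{\Gamma_t+\alpha I}$. Let $\Gamma_{t+1}$ be the Frobenius projection of $\Gamma_t+\eta Y_t$ onto $\mathcal D$, which takes one eigendecomposition. At the end, return $\Gamma=\Gamma_t+\alpha I$ for a uniformly random $t\le T$.

We have $\tr(\Gamma_t+\alpha I)=55/54$ and
\[
 \|Y_t\|_{\mathrm F}\le\tr Y_t\le\alpha^{-1}\tr\big((\Gamma_t+\alpha I)Y_t\big).
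\]
Lemma \ref{lm:moments}, applied conditionally on $\Gamma_t$, gives $\E\tr(\Gamma_tY_t)\le27.5$ and $\E\|Y_t\|_{\mathrm F}^2\le g^2$.

Fix a unit vector $f$. Since $ff^\top\in\mathcal D$ and projection onto $\mathcal D$ is a contraction,
\[
 \|\Gamma_{t+1}-ff^\top\|_{\mathrm F}^2\le\|\Gamma_t-ff^\top\|_{\mathrm F}^2-2\eta\big(f^\top Y_tf-\tr(\Gamma_tY_t)\big)+\eta^2\|Y_t\|_{\mathrm F}^2 .
\]
Sum over $t$, take expectations, and use $\|\Gamma_1-ff^\top\|_{\mathrm F}\le1$:
\[
 \frac1T\sum_{t=1}^T\E\,f^\top Y_tf\le27.5+\frac1{2\eta T}+\frac{\eta g^2}2=28 .
\]
The samples drawn at step $t$ are independent of $\Gamma_t$. So the left side equals $\E\|f-\widehat f_\Gamma\|^2$ for the returned $\Gamma$ and fresh samples. For general $f$, the error is unchanged when $f$ is replaced by $f-\Pi f$, and the theorem follows by homogeneity.
\end{proof}

\end{document}
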